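\documentclass[10pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\cS}{{\mathcal{S}}}
\newcommand{\cM}{{\mathcal{M}}}
\newcommand{\cR}{{\mathcal{R}}}
\def\tr{{\rm tr}}
\def\range{{\rm Range}}
\def\tw{{\tilde w}}
\def\tz{{\tilde z}}

\title{A Short Convergence Proof for an Interior Point Method\\ for Optimal Experimental Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the main convergence
theorem of Lu and Pong \cite{LuPong} for their interior point (IP) method for
optimal experimental designs. We first write the optimality criterion,
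together with its range constraint, as a maximum of lower semicontinuous
convex functions. Both parts of the theorem then follow from one application
of the gradient inequality. The same argument bounds the error in the
objective value. It also shows that the conclusion on maximum cardinality
holds even when every optimal moment matrix is singular.
\end{abstract}

\section{Introduction}\label{intro}

In this paper, we are concerned with the convergence of a barrier method for
choosing optimal weights on $n$ design points. The data are $m\times m$
symmetric positive semidefinite matrices $A_1,\ldots,A_n$ whose sum is
positive definite, and a matrix $K\in\Re^{m\times k}$ of rank $k$. A design is
a point $w$ of the simplex $\Omega:=\{w\in\Re^n:\ w\ge0,\ \sum_iw_i=1\}$. Its
moment matrix is $\cM(w):=\sum_iw_iA_i$, which is positive definite if $w>0$.
The optimal design problem reads
\begin{equation}\label{design}
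\begin{array}{rl}
f^*:=\inf\limits_w & \Phi(\cM(w))\\
{\rm s.t.} & w\in\Omega,\ \ \range(K)\subseteq\range(\cM(w)),
\end{array}
\end{equation}
where
\[
\Phi(X):=\Psi\big((K^TX^\dagger K)^{-1}\big),
\]
$X^\dagger$ is the Moore--Penrose pseudoinverse of $X$, and $\Psi$ is a convex
decreasing function of a positive definite $k\times k$ matrix. The inverse
exists under the range constraint, since $K$ is injective and $X^\dagger$ is
positive definite on $\range(X)$. Standard choices of $\Psi$ are
(see \cite[Chapter~6]{Puk93}):
\begin{enumerate}[(i)]
\item $p$th mean criterion $\Psi(U)=\tr(U^p)$ with $p<0$, which is the
A-criterion if $p=-1$ and the c-criterion if also $k=1$;
\item D-criterion $\Psi(U)=-\log\det U$;
\item E-criterion $\Psi(U)=1/\lambda_{\min}(U)$.
\end{enumerate}

The limiting behavior of barrier methods has a long history, which goes back
at least to Fiacco and McCormick \cite{FM68}. For example, McLinden
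\cite{McL80} and G\"uler and Ye \cite{GY93} studied the supports of limit
points in monotone complementarity problems. In addition, McCormick and
Witzgall \cite{MW97} and Monteiro and Zhou \cite{MZ98} analyzed central paths
of convex programs. Problem \eqref{design} requires some care, because its
feasible set need not be closed and its objective need not be differentiable
at an optimal solution. Lu and Pong \cite[Theorem~3.1]{LuPong} proved that the
inexact central path of \eqref{design} nevertheless accumulates only at
optimal solutions. When some optimal moment matrix is positive definite and
the path is followed accurately enough, they also showed that these solutions
have maximum cardinality. We know of no other proof of their theorem.

Our proof of this theorem has two steps. The first is the formula
\[
\Phi(X)=\max\{\Psi(R^TXR):\ K^TR=I\},
\]
in which the right-hand side is infinite exactly when the range constraint
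fails. The second is the inequality
\[
\big(\Phi(\cM(w))-f^*\big)+\mu\sum_{i=1}^n\frac{z_i}{w_i}\ \le\ n\mu+2\|v\|_\infty ,
\]
where $z$ is any optimal solution and $w$ is the point of the path with
barrier parameter $\mu$ and residual $v$. The first term on the left gives
convergence, and the second gives maximum cardinality.

Both steps rest on classical ideas. The formula is a scalar form of the
Gauss--Markov description of $(K^TX^\dagger K)^{-1}$ as a matrix minimum, as
used in design theory by Gaffke \cite{Gaf87} and Pukelsheim
\cite[Chapter~3]{Puk93}; see also Pukelsheim and Styan \cite{PS83}. The
quantity $n\mu$ is the usual gap of the logarithmic barrier
\cite[Section~11.2]{BV04}. Controlling supports through $\sum_iz_i/w_i$ is the
device of \cite{McL80,GY93}, and it is used in \cite{LuPong} as well. Our
contribution is to show that these two steps suffice. They need no Lagrange
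multiplier at $z$, and therefore no positive definite optimal moment matrix.

The remaining sections are arranged as follows. Subsection~\ref{sec:notation}
fixes notation. In Section~\ref{sec:LP}, we recall the theorem of Lu and Pong
and outline their argument. Section~\ref{sec:main} contains the whole of our
proof. In Section~\ref{sec:classical}, we turn to criteria (i)--(iii) and give
two examples. We close with some remarks in Section~\ref{conclude}.

\subsection{Notations}\label{sec:notation}

We write $\cS^m_+$ (resp., $\cS^m_{++}$) for the set of $m\times m$ symmetric
positive semidefinite (resp., definite) matrices, and $A\succeq B$ (resp.,
$A\succ B$) if $A-B$ belongs to it. The function $\Psi$ is decreasing if
$A\succeq B\succ0$ implies $\Psi(A)\le\Psi(B)$. Inequalities between vectors
are entrywise, $e$ is the all-ones vector, and $u\circ w$ is the entrywise
product. The support of $w$ is $\{i:\ w_i\neq0\}$, and the size of this set is
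the cardinality of $w$. For $w\in\Re^n$, we let $\tw:=(w_1,\ldots,w_{n-1})^T$.
With $P:=\begin{pmatrix}I&-e\end{pmatrix}^T\in\Re^{n\times(n-1)}$, we then have
\begin{equation}\label{P}
z-w=P(\tz-\tw)\qquad\forall z,w\in\Omega .
\end{equation}
Finally, we set $F(w):=\Phi(\cM(w))$.

\section{The theorem of Lu and Pong}\label{sec:LP}

In this section we recall the result to be proved. For each $\mu$ in a
sequence $\mu_j\downarrow0$, the IP method of \cite{LuPong} applies Newton's
method to $F(w)-\mu\sum_i\log w_i$, regarded on $\Omega$ as a function of
$\tw$. It moves to the next $\mu$ once the gradient $v$ has Euclidean norm at
most $\epsilon(\mu)$, where $\epsilon(\mu)\to0$ as $\mu\downarrow0$. The
resulting point solves the perturbed KKT system
\begin{equation}\label{KKT}
P^T(\nabla F(w)-u)=v,\qquad e^Tw=1,\qquad u\circ w=\mu e,\qquad (w,u)>0 .
\end{equation}
As we verify in Section~\ref{sec:main}, this system has exactly one solution
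for each $\mu>0$ and $v\in\Re^{n-1}$. Its first component is denoted by
$w(\mu,v)$. We write $(\mu,v)\to(0_+,0)$ for convergence to $(0,0)$ with
$\mu>0$, and for $C>0$ we let
\[
\Xi_C:=\{(\mu,v):\ \|v\|_\infty<C\mu\}.
\]

\begin{proposition}[{\cite[Theorem~3.1]{LuPong}}]\label{LP}
Let $\Psi$ be convex, decreasing, twice continuously differentiable and
bounded below on $\cS^k_{++}$, and let $\Psi(U_j)\to\infty$ along every bounded
sequence in $\cS^k_{++}$ with $\lambda_{\min}(U_j)\to0$.
\begin{enumerate}[{\rm (a)}]
\item As $(\mu,v)\to(0_+,0)$, one has $F(w(\mu,v))\to f^*$, and every
accumulation point of $w(\mu,v)$ solves \eqref{design}.
\item If $\cM(w^*)\succ0$ for some optimal solution $w^*$, then every
accumulation point of $w(\mu,v)$ as $(\mu,v)\to(0,0)$ within $\Xi_C$ is an
optimal solution of maximum cardinality.
\end{enumerate}
\end{proposition}

The argument in \cite{LuPong} has five steps.
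\begin{enumerate}[1.]
\item Generalized Schur complements express $\Phi(X)$ as an infimum over an
auxiliary matrix, and a theorem on partial minimization gives convexity.
\item A comparison of barrier values shows that $F(w(\mu,v))$ tends to the
infimum of $F$ over the positive designs.
\item This infimum is identified with $f^*$.
\item A compactness argument for the auxiliary matrices, followed by another
Schur complement, shows that accumulation points are feasible and optimal.
\item For part (b), system \eqref{KKT} is compared with the KKT system at an
optimal solution, using monotonicity of $\nabla F$. This is where
$\cM(w^*)\succ0$ enters.
\end{enumerate}
One could replace steps 1 and 4 by the general theory of information matrices
\cite[Chapter~3]{Puk93}. That route extends $(K^TX^\dagger K)^{-1}$ to all of
$\cS^m_+$ and uses theorems on the concavity, matrix semicontinuity and rank of
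the extension. In the next section, Lemma~\ref{max} takes the place of steps 1
and 4 without these theorems, and a single inequality takes the place of steps
2, 3 and 5.

\section{Convergence for a class of convex optimality criteria}\label{sec:main}

In this section, we prove Proposition~\ref{LP} under the following weaker
hypothesis on $\Psi$.

\begin{assumption}\label{assump}
The function $\Psi:\cS^k_{++}\to\Re$ is convex, decreasing and differentiable,
and $\Psi(U_j)\to\infty$ whenever $\{U_j\}\subseteq\cS^k_{++}$ converges to a
singular matrix.
\end{assumption}

We set $\Psi(U):=\infty$ for singular $U\in\cS^k_+$. By
Assumption~\ref{assump}, the extended function $\Psi$ is convex and lower
semicontinuous on $\cS^k_+$. We also set $\Phi(X):=\infty$ for $X\in\cS^m_+$
with $\range(K)\not\subseteq\range(X)$, so that \eqref{design} is the problem of
minimizing $F$ over $\Omega$. These two conventions match, in the following
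sense.

\begin{lemma}\label{max}
Let $\cR:=\{R\in\Re^{m\times k}:\ K^TR=I\}$. Then
\begin{equation}\label{maxformula}
\Phi(X)=\max_{R\in\cR}\Psi(R^TXR)\qquad\forall X\in\cS^m_+ .
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $\range(K)\subseteq\range(X)$, so that $XX^\dagger K=K$. Let
$U:=(K^TX^\dagger K)^{-1}$ and $R_0:=X^\dagger KU\in\cR$. Every $R\in\cR$,
including $R_0$, satisfies $R^TXR_0=R^TKU=U$. Hence
\[
R^TXR-U=(R-R_0)^TX(R-R_0)\succeq0,
\]
with equality at $R=R_0$. Since $\Psi$ is decreasing, the maximum is
$\Psi(U)=\Phi(X)$.

Otherwise, there is a vector $h$ with $Xh=0$ and $a:=K^Th\neq0$. Extend $a$ to
a basis of $\Re^k$. Let $R$ send $a$ to $h$, and each other basis vector to one
of its preimages under the surjection $K^T$. Then $R\in\cR$ and $R^TXRa=0$, so
both sides of \eqref{maxformula} are infinite.
\end{proof}

\begin{proposition}\label{closed}
The function $F:\Omega\to\Re\cup\{\infty\}$ is convex and lower semicontinuous.
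In particular, $f^*$ is finite and \eqref{design} has an optimal solution.
\end{proposition}

\begin{proof}
For each $R\in\cR$, the function $w\mapsto\Psi(R^T\cM(w)R)$ is $\Psi$ composed
with a linear map, and so it is convex and lower semicontinuous. Both
properties pass to the pointwise maximum $F$. Since $\Omega$ is compact and $F$
is finite at positive $w$, the minimum is finite and attained.
\end{proof}

We next check that $w(\mu,v)$ is well defined. Near any $w>0$ we have
$F=\Psi((K^T\cM(\cdot)^{-1}K)^{-1})$, so $F$ is differentiable there. The
function
\begin{equation}\label{barrier}
F(w)-\mu\sum_{i=1}^n\log w_i-v^T\tw
\end{equation}
is lower semicontinuous on $\Omega$, finite exactly where $w>0$, and strictly
convex on that set. It thus has a unique minimizer, which is its only
stationary point as a function of $\tw$. With $u_i=\mu/w_i$, stationarity is
precisely \eqref{KKT}.

We can now state and prove the main theorem, which contains
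Proposition~\ref{LP}.

\begin{theorem}\label{convergence}
Let Assumption~\ref{assump} hold. For all $\mu>0$, $v\in\Re^{n-1}$ and every
optimal solution $z$ of \eqref{design},
\begin{equation}\label{key}
\big(F(w(\mu,v))-f^*\big)+\mu\sum_{i=1}^n\frac{z_i}{w_i(\mu,v)}
\ \le\ n\mu+2\|v\|_\infty .
\end{equation}
Consequently:
\begin{enumerate}[{\rm (a)}]
\item As $(\mu,v)\to(0_+,0)$, one has $F(w(\mu,v))\to f^*$, and every
accumulation point of $w(\mu,v)$ solves \eqref{design}.
\item For each $C>0$, every accumulation point of $w(\mu,v)$ as
$(\mu,v)\to(0,0)$ within $\Xi_C$ is an optimal solution whose support contains
that of every optimal solution. In particular, it has maximum cardinality.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(w,u)$ solve \eqref{KKT}. Since $F$ is convex on $\Omega$ and
differentiable at $w$, it follows from \eqref{P} and \eqref{KKT} that
\begin{equation}\label{chain}
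\begin{split}
f^*-F(w)\ \ge\ \nabla F(w)^T(z-w)\ &=\ u^T(z-w)+v^T(\tz-\tw)\\
&\ge\ \mu\sum_{i=1}^n\frac{z_i}{w_i}-n\mu-2\|v\|_\infty ,
\end{split}
\end{equation}
where the last step uses $u_i=\mu/w_i$ and $\|\tz-\tw\|_1\le2$. This proves
\eqref{key}. Both terms on the left of \eqref{key} are nonnegative, so each is
at most $n\mu+2\|v\|_\infty$.

The bound on the first term gives $F(w(\mu,v))\to f^*$. By lower
semicontinuity, any accumulation point $\bar w\in\Omega$ satisfies
$F(\bar w)\le f^*<\infty$, so it is feasible and optimal. This proves (a).

The bound on the second term gives $w(\mu,v)\ge z/(n+2C)$ on $\Xi_C$. An
accumulation point $\bar w$ as in (b) is optimal by (a), and it satisfies
$\bar w\ge z/(n+2C)$ for every optimal $z$. This proves (b).
\end{proof}

The outer iterates of the IP method have the form $w^j=w(\mu_j,v^j)$ with
$\|v^j\|_\infty\le\epsilon(\mu_j)$. Theorem~\ref{convergence} therefore yields
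the following sharper form of \cite[Corollary~3.1]{LuPong}.

\begin{corollary}
Under Assumption~\ref{assump}, the outer iterates satisfy
\[
0\le F(w^j)-f^*\le n\mu_j+2\epsilon(\mu_j),
\]
and all their accumulation points solve \eqref{design}. If
$\epsilon(\mu_j)=O(\mu_j)$, these points are optimal solutions of maximum
cardinality.
\end{corollary}

\section{Convergence for classical optimality criteria}\label{sec:classical}

In this section, we apply Theorem~\ref{convergence} to criteria (i)--(iii).
Nothing here is needed for the proof above.

\subsection{Convergence for $p$th mean and D-criterion}\label{sec:smooth}

These criteria have the form $\Psi(U)=\tr\, g(U)$, where $g(t)=t^p$ or
$g(t)=-\log t$. They are well known to be convex, decreasing and smooth. Since
$g(t)\to\infty$ as $t\downarrow0$, they satisfy Assumption~\ref{assump}. The
D-criterion is not bounded below on $\cS^k_{++}$, so it does not literally meet
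the hypotheses of Proposition~\ref{LP}, although this does no harm to the
argument in \cite{LuPong}.

Our first example is covered by Theorem~\ref{convergence}(b) but not by
Proposition~\ref{LP}(b). Take $K=(1,0)^T$, $\Psi(t)=1/t$ and $A_i=x_ix_i^T$,
where
\[
x_1=x_2=(1,0)^T,\qquad x_3=(\tfrac12,1)^T,\qquad x_4=(\tfrac12,-1)^T .
\]
A direct computation gives, for $w\in\Omega$,
\[
\frac1{F(w)}=w_1+w_2+\frac{w_3w_4}{w_3+w_4}\ \le\ 1-\frac34(w_3+w_4),
\]
where $0/0$ and $1/\infty$ are read as $0$. The optimal solutions are thus the
designs with $w_3=w_4=0$. At each of them $\cM(w)$ is singular and $F$ is not
differentiable, so step 5 of Section~\ref{sec:LP} is unavailable. Nevertheless,
\eqref{key} shows that $w_1(\mu,v)$ and $w_2(\mu,v)$ are at least $1/(4+2C)$
throughout $\Xi_C$.

Our second example shows that the restriction to $\Xi_C$ cannot be dropped from
part (b). Take $m=k=1$, $n=2$ and $K=A_1=A_2=1$. Every design is then optimal,
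and the first equation of \eqref{KKT} becomes
\begin{equation}\label{ex2}
\frac1{w_2}-\frac1{w_1}=\frac v\mu .
\end{equation}
For $v=\sqrt\mu$ we obtain $w_2<\sqrt\mu$. Hence $w(\mu,v)$ tends to $(1,0)^T$,
which does not have maximum cardinality.

\subsection{Convergence for E-criterion}

The E-criterion satisfies all of Assumption~\ref{assump} except
differentiability. System \eqref{KKT} may then be meaningless, but one can
still minimize \eqref{barrier}. The next result, proved in the appendix, covers
this case.

\begin{proposition}\label{nonsmooth}
Theorem~\ref{convergence} remains true without the differentiability of $\Psi$,
provided that $w(\mu,v)$ is defined as the minimizer of \eqref{barrier} over
$\Omega$.
\end{proposition}

\section{Concluding remarks}\label{conclude}

In this paper we derived the convergence theorem of Lu and Pong from formula
\eqref{maxformula} and inequality \eqref{key}. Besides linear algebra, the
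proof uses only elementary facts about convex functions and the attainment of
minima on compact sets. It removes the positive definiteness hypothesis from
part (b) and gives an explicit error bound in part (a).

Like the original theorem, our result concerns accumulation points. The family
$w(\mu,v)$ need not converge even within $\Xi_C$, as one sees by letting
$v/\mu$ oscillate in \eqref{ex2}. We have not addressed convergence of the
exact path $w(\mu,0)$. For general convex programs, positive results under
analyticity conditions can be found in \cite{MW97,MZ98}, and ill-behaved paths
with smooth data in \cite{GGK05}.

\section*{Appendix}

This appendix contains the proof of Proposition~\ref{nonsmooth}.

\begin{proof}
A finite convex function on the open set $\cS^k_{++}$ is continuous. Hence
Lemma~\ref{max} and Proposition~\ref{closed} hold as before, and
\eqref{barrier} still has a unique minimizer $w>0$. Write \eqref{barrier} as
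$F-b$, where $b(y):=\mu\sum_i\log y_i+v^T\tilde y$. Let $z$ be optimal and let
$w^t:=w+t(z-w)$ for $0<t<1$. The convexity of $F$ and the minimality of $w$ give
\[
f^*-F(w)\ \ge\ \frac{F(w^t)-F(w)}{t}\ \ge\ \frac{b(w^t)-b(w)}{t}.
\]
As $t\downarrow0$, the last quotient tends to $u^T(z-w)+v^T(\tz-\tw)$, where
$u_i:=\mu/w_i$. This replaces the first line of \eqref{chain}, and the rest of
the proof of Theorem~\ref{convergence} applies unchanged.
\end{proof}

\end{document}
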